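# On the Necessity of Repeated Sampling in Noisy Kernel-Based Quadrature

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the average-case error of integrating a Matérn RKHS function from $T$ noisy queries. For Gaussian noise, the optimal error is known to be the noiseless error plus the error of estimating a single mean, and Cai, Lam and Scarlett showed that it can be attained without repeated sampling. We show how far these conclusions extend to other noise laws. For every log-concave law, we determine the minimax error up to constants that do not depend on the law, and find that the additive formula can fail by a polynomial factor. For a class of densities with power-law edges, we determine the minimax error as a function of how evenly the queries must be spread, allowing adaptive and randomized algorithms. In this class, space-filling designs are order-optimal if and only if the two edges of the density are equally sharp. Finally, we construct a rounded Gaussian noise under which non-repeating algorithms cannot beat $T^{-1/2}$, while querying each point twice attains the noiseless rate.

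## 1 Introduction

Bayesian quadrature (BQ) and related kernel methods estimate
$$I(f)=\int_{[0,1]^d} f(x)p(x)\,dx$$
from queries to $f$, where $p$ is a known density. Suppose that $f$ lies in a ball of the Matérn-$\nu$ reproducing kernel Hilbert space (RKHS), and that queries carry $\mathcal N(0,\sigma^2)$ noise. Plaskota [16] showed that the best expected error after $T$ queries has order
$$T^{-\nu/d-1}+\sigma T^{-1/2}.\tag{1}$$
His method queries selected points many times. Cai, Lam and Scarlett [3] attained (1) without repetition, using maximum-variance sampling followed by Monte Carlo correction.

Their upper bound uses only the mean and variance of the noise. Many noise laws are more informative than their variance suggests. For example, a constant observed $T$ times in uniform noise (as from dithered rounding) or exponential noise (as from random delays) can be estimated with error $O(1/T)$. We ask how far (1) can be improved for such laws, and whether repetition can still be avoided.

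### 1.1 Overview of Contributions

Throughout, $\beta=\frac{\nu}{d}+\frac12$, so the noiseless rate is $T^{-\beta-1/2}$.

**Unrestricted Designs.** For every log-concave noise law, $T$ noisy queries are worth $n$ noiseless ones, where $n$ solves $n=TH^2(n^{-\beta})$ and $H(t)$ is the Hellinger distance between the law and its shift by $t$ (Corollary 1). This gives (1) in the Gaussian case, but in general it is not the sum of a noiseless rate and a univariate rate.

**The Cost of Spreading Queries.** Suppose that the noise has mass of order $z^\alpha$ within distance $z$ of one end of its support, and $z^{\bar\alpha}$ at the other end. Here $\frac12<\alpha<2$ and $\alpha\le\bar\alpha\le\infty$. Define
$$R_b=T^{-\frac{b+1/2}{1+\alpha b}},\qquad \gamma=\max\Big\{\frac{2\beta}{2+\bar\alpha-\alpha},\ \beta-\frac14\Big\}.\tag{2}$$
The minimax error is $\Theta(R_\beta)$, whereas the best error of a space-filling algorithm is $\Theta(R_\gamma)$. The two agree only if $\alpha=\bar\alpha$. In all other cases, the design of [3] loses a polynomial factor, whatever estimator is applied to its data. Our main result, Corollary 2, gives the full trade-off between these extremes, with no logarithmic gaps.

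**A Maximal Separation.** An arbitrarily fine rounding of Gaussian noise, chosen depending on $T$, leaves non-repeating algorithms at the Monte Carlo rate, while two queries per point give the noiseless rate (Theorem 3 and Corollary 3).

### 1.2 Related Work

| Noise | Any design | Space-filling design |
|---|---|---|
| Gaussian, $\sigma=1$ | $\Theta(T^{-1/2})$ [16] | $\Theta(T^{-1/2})$ [3] |
| Any log-concave law | $\Theta(n_P^{-\beta-1/2})$ (Cor. 1) | Not determined in general |
| Equal edges | $\Theta(R_\beta)$ (Cor. 2) | $\Theta(R_\beta)$ (Cor. 2) |
| Unequal edges | $\Theta(R_\beta)$ (Cor. 2) | $\Theta(R_\gamma)$, $\gamma<\beta$ (Cor. 2) |
| Rounded Gaussian | $\Theta(T^{-\beta-1/2})$ (Cor. 3) | $\Omega(T^{-1/2})$ for separated queries (Thm. 3) |

*Table 1: Average-case error over a Matérn RKHS ball.*

**Numerical Integration and Bayesian Quadrature.** The noiseless rate, and the method of correcting an approximation by Monte Carlo, are classical [1, 15]. The closest noisy results are those of [16] and [3]. Our two algorithms follow their respective templates. See [14] for a recent survey, and [2, 22] for recent work on randomized designs and feature-based BQ. We know of no result in this literature that exploits the shape of the noise density.

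**Boundary Regression.** The exponent in $R_\beta$ with $\alpha=1$ is known for linear functionals of a *Hölder* boundary [6, 11, 18]. In particular, Reiß and Selk [18] attain it under exponential noise on a one-dimensional equispaced design, with no repetition. Our results show that this is impossible on the Matérn ball, which only controls smoothness in an $L^2$ sense. We take from [18] the idea of subtracting an upper envelope and then removing the bias. Our local error bound (8) is a multivariate analogue, for a different estimator, of a decomposition of Jirak, Meister and Reiß [10, Thm. 3.1]. See also [7] for estimating the function itself.

**Location Estimation and Design.** Hellinger distance has long been used to describe non-regular estimation rates [8, 12]; see [4] for recent finite-sample results. Lin, Martin and Yang [13] use it for optimal design in parametric models. Our main lower bound adapts the $\chi^2$ method for mixtures [9, 20] to adaptive queries and to likelihoods with different supports.

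## 2 Problem Setup

Let $D=[0,1]^d$, and let $\mathcal H$ be the ball of radius $B$ in the RKHS of the Matérn-$\nu$ kernel with length-scale $l$ and $k(x,x)=1$. Thus $\|f\|_\infty\le B$ on $\mathcal H$. The density $p$ is bounded by a constant $p_{\max}\ge1$.

An algorithm, possibly adaptive and randomized, makes at most $T$ queries $x_t\in D$, observes $y_t=f(x_t)+\epsilon_t$, and outputs $\hat I$. The $\epsilon_t$ are independent with a known law $P$, so it does not matter whether $P$ is centered. As in [3], the average-case error is $\sup_{p,\,f\in\mathcal H}\mathbb E|I-\hat I|$.

**Spread algorithms.** Fix any sufficiently large constant $\kappa$. For $1\le N\le T$, an algorithm is *$N$-spread* if, for every $f\in\mathcal H$ and $p$, the following holds with probability at least $0.9$:

> Every axis-parallel cube $Q$ of volume $|Q|\ge1/N$ contains at most $\kappa T|Q|$ queries, counted with multiplicity.

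Let $\mathcal E(T,N)$ be the infimum of the error over $N$-spread algorithms. Every algorithm is $1$-spread, and we write $\mathcal E(T)=\mathcal E(T,1)$.

Querying each point of an $N$-point grid $T/N$ times is $N$-spread. We call an algorithm *space-filling* if it is $(T/\log T)$-spread. This includes the design of [3]: its maximum-variance points are quasi-uniform [21], and its independent samples from $p$ are handled by a Chernoff bound and a union bound over a grid.

**Noise laws.** Let $P_t$ be the law of $t+\epsilon$, and put
$$H^2(t)=1-\int\sqrt{dP\,dP_t},\qquad \omega(a)=\sup_{0\le t\le a}H^2(t).$$
For $\frac12<\alpha<2$ and $\alpha\le\bar\alpha\le\infty$, we say that the noise has *edges $(\alpha,\bar\alpha)$* if its density $g$ has the following form:

- If $\bar\alpha<\infty$, then $g(z)=z^{\alpha-1}(1-z)^{\bar\alpha-1}u(z)$ on $(0,1)$, where $u$ is smooth and positive on $[0,1]$.
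- If $\bar\alpha=\infty$, then $g(z)=z^{\alpha-1}u(z)$ on $(0,\infty)$, where $u$ is smooth and positive on $[0,\infty)$, $|u'(z)/u(z)|\le C(1+z)$, and $\mathbb Ee^{c\epsilon}<\infty$ for some $c>0$.

The density is zero elsewhere. Examples are the uniform, exponential and half-normal laws, and Beta and Gamma laws with these parameters. For such noise, we define
$$\Psi(n)=\frac{(n/T)^{1/\alpha}}{\sqrt n},\qquad n_b=T^{\frac1{1+\alpha b}},\qquad n^*=\operatorname{median}\{n_\beta,N,n_\gamma\}.$$
The function $\Psi$ is increasing, $n_\beta\le n_\gamma$, and $R_b=\Psi(n_b)=n_b^{-b-1/2}$.

Implied constants, and constants $c,C$, may depend on $(B,\nu,d,l,p_{\max},\kappa)$. In results on noise with edges, they may also depend on $g$, and $T$ is taken sufficiently large. In all other results, they do not depend on the noise law.

## 3 Lower Bounds

All three bounds hold with $p\equiv1$.

**Theorem 1** *(Lower Bound for Arbitrary Noise).* For any noise law and any real $n\ge1$ satisfying $n\ge T\omega(n^{-\beta})$, we have $\mathcal E(T)=\Omega(n^{-\beta-1/2})$.

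**Theorem 2** *(Lower Bound for Spread Algorithms).* For noise with edges $(\alpha,\bar\alpha)$, we have $\mathcal E(T,N)=\Omega(\Psi(n^*))$, uniformly in $N\in[1,T]$.

Theorem 2 is proved in Appendix B. The hard functions have upward bumps in a small, unknown fraction of $n$ cells. A spread algorithm can put only $O(T/n)$ queries in each cell, which is too few to identify a bump reliably from the sharper edge of the noise. An observation beyond the other edge does identify a bump, but such observations are rare when that edge is less sharp.

For the third bound, fix $\tau\in(0,1)$ and choose $z_i\in[i\tau,(i+1)\tau)$ for $i\in\mathbb Z$, linearly independent over $\mathbb Q$. The *$\tau$-rounded Gaussian* is obtained by replacing a standard Gaussian value in $[i\tau,(i+1)\tau)$ by $z_i$.

**Theorem 3** *(Lower Bound for Rounded Gaussian Noise).* For every $T$ and $\delta>0$, the following holds for all sufficiently small $\tau$. Suppose that, for each $f\in\mathcal H$, an algorithm's queries are pairwise at distance at least $\delta$ with probability at least $0.9$. Then its error under $\tau$-rounded Gaussian noise is at least $cT^{-1/2}$, where $c$ does not depend on $T$, $\delta$ or $\tau$.

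The proof is in Appendix C.

### 3.1 Proof of Theorem 1

Partition $D$ into $M$ congruent cubes, with $2n\le M\le2^{d+1}n$, and let $h_j$ be the bumps of Lemma 1 (Appendix A). Let $S_j\in\{0,1\}$ be independent fair bits, and set
$$f=a\sum_jS_jh_j,\qquad a=c_1M^{-\beta}.$$
For a small constant $c_1$, we have $f\in\mathcal H$ and $a\le n^{-\beta}$. It suffices to bound the Bayes error of a deterministic algorithm.

Each observation depends on only one bit, so the posterior is always a product distribution. Let $w_j$ be the posterior probability that $S_j=1$, and let $Z=\sum_j\sqrt{w_j(1-w_j)}$. Initially $Z=M/2$. By Bayes' rule, a query at $x$ in cell $j$ changes $w_j$ to a value $w_j'$ satisfying
$$\mathbb E\Big[\sqrt{w_j'(1-w_j')}\ \Big|\ \text{past}\Big]=\sqrt{w_j(1-w_j)}\,\big(1-H^2(ah_j(x))\big).$$
Hence, at the end, $\mathbb EZ\ge M/2-T\omega(a)/2\ge M/4$. The posterior variance $V=\sum_jw_j(1-w_j)$ is at least $Z^2/M$, so $\mathbb EV\ge M/16$.

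Condition on the data, and let $S'$ be an independent copy of $S$. The differences $S_j-S_j'$ are independent, symmetric, and bounded by one. For any number $v$, Khintchine's inequality gives
$$2\,\mathbb E\Big|\sum_jS_j-v\Big|\ge\mathbb E\Big|\sum_j(S_j-S_j')\Big|\gtrsim\mathbb E\Big(\sum_j(S_j-S_j')^2\Big)^{1/2}\ge\frac{2V}{\sqrt M}.$$
Since $I$ is a constant multiple of $\frac aM\sum_jS_j$, the Bayes error is $\Omega(a/\sqrt M)=\Omega(n^{-\beta-1/2})$. ∎

## 4 Upper Bounds

Our first algorithm repeats queries as in [16], but replaces the sample mean by any translation-equivariant location estimator. Let $\rho(r)$ be its root mean squared error from $r$ observations. Its bias is a known constant, which we subtract.

Let $\Pi$ be the space of polynomials of total degree less than $\beta d$, and let $J=\dim\Pi$. Fix $J$ points in the open unit cube that are unisolvent for $\Pi$.

> **Algorithm 1: Repeated-sampling meta-algorithm**
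>
> 1. Input $n\in[1,T]$. If $n<2(J+1)$, output $0$.
> 2. Partition $D$ into $M$ congruent cubes, where $M$ is the largest $d$-th power at most $n/(2J+2)$.
> 3. In each cube $Q$, take the $J$ rescaled unisolvent points and an independent uniform point $X_Q$.
> 4. Query each of these points $\lceil T/n\rceil$ times, and form the location estimate $z(x)$.
> 5. Let $L_Q\in\Pi$ interpolate $z$ at the $J$ fixed points of $Q$. Output
> $$\hat I=\sum_Q\Big(\int_QL_Q\,p+|Q|\,p(X_Q)\big(z(X_Q)-L_Q(X_Q)\big)\Big).$$

All proofs for this section are in Appendices D and E.

**Theorem 4** *(Quadrature–Location Relationship).* Algorithm 1 is $n$-spread, uses at most $T$ queries, and has error
$$O\Big(n^{-\beta-1/2}+\rho(\lceil T/n\rceil)\,n^{-1/2}\Big).$$

If $\rho(r)=\sigma/\sqrt r$, the second term has order $\sigma/\sqrt T$ for every $n$. This cancellation is why the Gaussian rate is additive.

**Corollary 1** *(Minimax Error for Log-Concave Noise).* Let $P$ have a log-concave density, which may depend on $T$. Let $n_P$ be the smallest real $n\ge1$ with $n\ge TH^2(n^{-\beta})$. Then
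$$\mathcal E(T)=\Theta\big(n_P^{-\beta-1/2}\big).$$

For Gaussian noise, $H^2(t)=\Theta(\min\{1,t^2/\sigma^2\})$, and we recover (1), capped at a constant. For fixed uniform or exponential noise, the rate is $T^{-(\beta+1/2)/(\beta+1)}$. This is polynomially larger than the additive prediction $T^{-\beta-1/2}+T^{-1}$.

Our second algorithm keeps the two batches of [3], with two changes. The first batch produces an approximate upper envelope $U$ of $f$. The second batch applies a nonlinear score $\psi$ to the residuals. These are defined in (9) and (12).

> **Algorithm 2: Two-batch algorithm with a nonlinear score**
>
> 1. Partition $D$ into $K=\lfloor(T/2)^{1/d}\rfloor^d$ congruent cubes.
> 2. Query their centers and compute $U$.
> 3. Query an independent uniform point $X_i$ in each cube, obtaining $Y_i$.
> 4. Output $\hat I=\int_DUp+\frac1K\sum_ip(X_i)\,\psi(Y_i-U(X_i))$.

**Theorem 5** *(Upper Bound Without Repetition).* For noise with edges $(\alpha,\bar\alpha)$, Algorithm 2 is $T$-spread and has error $O(R_\gamma)$. The same error bound holds on the design of [3], with the second term of $\hat I$ replaced by the plain average of $\psi$ over the samples drawn from $p$.

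**Corollary 2** *(Trade-off Between Error and Spread).* For noise with edges $(\alpha,\bar\alpha)$, uniformly in $N$,
$$\mathcal E(T,N)=\begin{cases}\Theta(R_\beta),&1\le N\le n_\beta,\\[2pt] \Theta\big(T^{-1/\alpha}N^{1/\alpha-1/2}\big),&n_\beta\le N\le n_\gamma,\\[2pt] \Theta(R_\gamma),&n_\gamma\le N\le T.\end{cases}$$
In particular, a space-filling algorithm can be order-optimal if and only if $\alpha=\bar\alpha$.

For example, take $d=1$ and $\nu=\frac12$. Uniform, $\mathrm{Beta}(1,\frac32)$ and exponential noise all have univariate rate $T^{-1}$ and minimax quadrature rate $T^{-3/4}$. Their space-filling rates are $T^{-3/4}$, $T^{-13/18}$ and $T^{-5/7}$, respectively.

For these laws, a small amount of repetition does not help. Replicating a grid gives no improvement in order until each point is queried more than $T/n_\gamma$ times, which is polynomial in $T$. Rounded Gaussian noise behaves differently.

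**Corollary 3** *(Two Queries per Point).* For $T\ge2$ and $\tau$-rounded Gaussian noise with $\tau\le T^{-2\beta}$, we have $\mathcal E(T)=\Theta(T^{-\beta-1/2})$. This is attained by querying each point twice.

## 5 Conclusion

The additive rate (1), and the possibility of attaining the optimal rate without repetition, both depend on the noise law. We have determined the unrestricted rate for all log-concave laws, and the cost of spreading queries for laws with power-law edges. Our results assume that the noise law and $\nu$ are known. The space-filling rate remains open for general log-concave laws and for edges with $\alpha\le\frac12$.

# Supplementary Material

## A Properties of the Matérn RKHS

The Matérn norm $\|\cdot\|_{\rm M}$ is equivalent to the Sobolev norm of $W_2^s(D)$, where $s=\nu+d/2=\beta d$ [19, Prop. 3.3].

Fix a nonzero smooth function $h$ with values in $[0,1]$ and compact support in $(0,1)^d$, and let $\bar h=\int h$. Given a partition of $D$ into $M$ congruent cubes, let $h_j$ be the copy of $h$ rescaled to cube $j$, so that $\int h_j=\bar h/M$. For a cube $Q$, let
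$$e_Q=\min_{\pi\in\Pi}\|f-\pi\|_{L^\infty(Q)}.$$

**Lemma 1** *(Bumps and Local Approximation).*

(a) For $S\in\{0,1\}^M$ with $|S|$ ones, $\|\sum_jS_jh_j\|_{\rm M}^2\lesssim M^{2\beta}|S|/M$.

(b) For $f\in\mathcal H$, we have $\frac1M\sum_Qe_Q^2\lesssim M^{-2\beta}$. In particular, $\max_Qe_Q\lesssim M^{1/2-\beta}$.

*Proof.* (a) For each integer $i\ge0$, scaling and disjoint supports bound the squared $W_2^i(\mathbb R^d)$ norm by $CM^{2i/d}|S|/M$. Interpolate between $i=0$ and $i=\lceil s\rceil$.

(b) The Bramble–Hilbert lemma, including its fractional version [5], bounds $\min_{\pi\in\Pi}\|f-\pi\|_{W_2^s}$ on the unit cube by a constant times the seminorm $|f|_{W_2^s}$. Sobolev embedding and scaling then give $e_Q\lesssim M^{1/2-\beta}|f|_{W_2^s(Q)}$. The squared seminorms over the cubes sum to at most $|f|_{W_2^s(D)}^2$. ∎

## B Proof of Theorem 2 (Spread Algorithms)

For small $a>0$, define the set of *ordinary* observations by $\mathcal O=(0,1-2a]$ if $\bar\alpha<\infty$, and $\mathcal O=(0,\infty)$ otherwise. We interpret $a^\infty$ as zero.

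**Lemma 2** *(Shift Estimates).* There are $\chi\lesssim a^\alpha$ and $\upsilon\lesssim a^{\bar\alpha}$ such that, for all $0\le\theta\le a$,
$$\int_{\mathcal O}\frac{g(y-\theta)^2}{g(y)}\,dy\le1+\chi,\qquad P_\theta(\mathcal O^c)\le\upsilon.$$
Moreover, $\omega(a)\lesssim a^\alpha$.

*Proof.* The second bound is trivial if $\bar\alpha=\infty$, and otherwise follows from $\mathbb P(\epsilon>1-3a)\lesssim a^{\bar\alpha}$. We next show that
$$\int_{\mathcal O}\frac{(g(y-\theta)-g(y))^2}{g(y)}\,dy\lesssim a^\alpha.\tag{3}$$
The interval $(0,2a]$ contributes at most a constant times
$$a^\alpha+\int_\theta^{2a}(y-\theta)^{2\alpha-2}y^{1-\alpha}\,dy\lesssim a^\alpha.$$
For $\alpha\ge1$, this uses $y^{1-\alpha}\le(y-\theta)^{1-\alpha}$. For $\alpha<1$, it uses $y^{1-\alpha}\le(2a)^{1-\alpha}$ and $\alpha>\frac12$.

On the rest of $\mathcal O$, we have $|\log g(y-\theta)-\log g(y)|\le aw(y)$. Here $w(y)=C(\frac1y+\frac1{1-y})$ if $\bar\alpha<\infty$, and $w(y)=C(\frac1y+1+y)$ otherwise. The contribution is therefore at most
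$$a^2\int_{\mathcal O\cap(2a,\infty)}w^2e^{2aw}g\lesssim a^2\Big(1+\int_{2a}^1t^{\alpha-3}\,dt\Big)\lesssim a^\alpha.$$
We used $\bar\alpha\ge\alpha$ in the bounded case, and the exponential moment in the unbounded case. This proves (3).

The first integral in the lemma equals the left side of (3) plus $2P_\theta(\mathcal O)-P(\mathcal O)$, and the latter is at most $1+\upsilon$. Finally, $2H^2(\theta)$ is at most the left side of (3) plus $2\upsilon$. ∎

Theorem 1 with $n=Cn_\beta$ now gives $\mathcal E(T)\gtrsim R_\beta$. This proves Theorem 2 when $N\le n_\beta$ or $\bar\alpha=\alpha$. Assume from now on that $N>n_\beta$ and $\bar\alpha>\alpha$, and write $n=n^*=\min\{N,n_\gamma\}$.

**Step 1: Two priors.** Set
$$a=(n/T)^{1/\alpha},\qquad M=\lfloor n^{1/d}\rfloor^d,\qquad \eta=\max\{a^{\bar\alpha-\alpha},M^{-1/2}\},\qquad \Delta=c_0M^{-1/2},$$
where $c_0\in(0,1)$ is chosen in Step 2. Since $n_\beta\le n\le n_\gamma$, we have $a\le n^{-\gamma}$ and $\eta\to0$, uniformly in $N$. The two terms defining $\gamma$ in (2) give
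$$a^2\eta M^{2\beta}\lesssim\max\big\{n^{2\beta-\gamma(2+\bar\alpha-\alpha)},\ n^{2\beta-2\gamma-1/2}\big\}\le1.\tag{4}$$

Let $f=c_1a\sum_jS_jh_j$. The $S_j$ are independent Bernoulli variables, with mean $\eta$ under prior 0 and mean $\eta+\Delta$ under prior 1.

Under either prior, $\operatorname{Var}|S|\le2\eta M=o(M^2\Delta^2)$. Thus, with probability $1-o(1)$, $|S|$ is within $M\Delta/4$ of its mean. On this event $|S|\le3\eta M$, so Lemma 1(a) and (4) give $f\in\mathcal H$ for a small constant $c_1\le1$. On the same events, there is a fixed threshold $I_0$ such that $I\le I_0-G$ under prior 0 and $I\ge I_0+G$ under prior 1, where
$$G=c_1a\bar h\Delta/4.$$

**Step 2: Comparing the transcripts.** Fix an $N$-spread algorithm and condition on its random seed. Stop it before any query that would give a cell more than $m=\lfloor\kappa T/M\rfloor$ queries. Note that $m\lesssim a^{-\alpha}$.

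For one cell, let $\ell_0$ and $\ell_1$ be the likelihoods of its observations so far when its bit is 0 and 1, respectively. Put
$$\Lambda_0=(1-\eta)\ell_0+\eta\ell_1,\qquad \Lambda_1=\Lambda_0+\Delta(\ell_1-\ell_0).$$
Each query is determined by earlier observations. Hence the stopped transcript has density $\prod\Lambda_i$ under prior $i$, where the product is over cells. The two densities have the same zero set, which we omit from ratios below.

Suppose that the cell may receive $k$ more queries. Define
$$\Gamma=\begin{cases}2(1+\chi)^k\,\ell_1^2/\ell_0+k\upsilon\,\ell_1/\eta,&\text{if all its observations are ordinary},\\ \ell_1/\eta,&\text{otherwise}.\end{cases}$$
For $\eta\le\frac12$, we have $\ell_0^2/\Lambda_0\le2\ell_0$ and $\ell_1^2/\Lambda_0\le\Gamma$. Consequently,
$$\frac{\Lambda_1^2}{\Lambda_0}\le\Phi:=\Lambda_0+2\Delta(\ell_1-\ell_0)+\Delta^2(2\ell_0+\Gamma).\tag{5}$$
In particular, $\Phi\ge0$.

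A new observation $y$ in the cell replaces $(\ell_0,\ell_1,k)$ by $(\ell_0g(y),\ell_1g(y-\theta),k-1)$, where $\theta\in[0,a]$ is determined by the past. Integration over $y$ preserves every term that is linear in $(\ell_0,\ell_1)$, including $\Gamma$ in its second case. In the first case, Lemma 2 gives
$$\int\Gamma_{\rm new}\,dy\le2(1+\chi)^k\frac{\ell_1^2}{\ell_0}+(k-1)\upsilon\frac{\ell_1}\eta+\upsilon\frac{\ell_1}\eta=\Gamma.$$
Thus $\int\Phi_{\rm new}\,dy\le\Phi$ always.

A query changes only one factor of $\prod\Phi$. Integrating the transcript backwards and using (5), we obtain
$$\int\prod\frac{\Lambda_1^2}{\Lambda_0}\le\Big(1+\Delta^2\big(2+2(1+\chi)^m+m\upsilon/\eta\big)\Big)^M\le e^{Cc_0^2}.\tag{6}$$
The last step uses $m\chi\lesssim1$ and $m\upsilon\lesssim a^{\bar\alpha-\alpha}\le\eta$. The constant $C$ does not depend on $c_0$ or $c_1$.

Choose $c_0$ so that (6) is at most 2. The $\chi^2$ divergence between the transcripts is then at most 1, so their total variation distance is at most $\frac12$. This remains true after averaging over the seed.

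**Step 3: From testing to estimation.** Let $\varepsilon$ be the algorithm's error. Consider the event that it is not stopped and outputs $\hat I<I_0$. Each cell has volume at least $1/N$. By the spread condition and Markov's inequality, this event has probability at least $0.9-\varepsilon/G-o(1)$ under prior 0. Under prior 1, its probability is at most $\varepsilon/G+o(1)$.

Step 2 therefore gives $2\varepsilon/G\ge0.4-o(1)$. Hence $\varepsilon\gtrsim a/\sqrt n=\Psi(n)$. ∎

## C Proof of Theorem 3 (Rounded Gaussian Noise)

Choose $c_0\in(0,\frac14)$ so that the constant function $c_0$ has Matérn norm at most $B/2$. Let $W$ be a centered Gaussian process with a squared exponential kernel. Its paths are smooth, so we can scale it so that
$$\|W\|_{\rm M}\le\min\{B/2,\ c_0/(2\sqrt T)\}$$
with probability at least $0.99$. Consider the two priors $f=W\pm c_0/\sqrt T$. On the event just described, $f\in\mathcal H$ and $\pm I\ge c_0/(2\sqrt T)$.

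Stop the algorithm before any query at distance less than $\delta$ from an earlier one. By strict positive definiteness and compactness, the covariance matrix $\Sigma$ of $W$ at the queried points has smallest eigenvalue at least some $\lambda=\lambda(T,\delta)>0$.

Condition on the algorithm's seed and on a standard Gaussian noise sequence. Let $v$ be the vector of changes made by rounding that sequence, so $|v_t|\le\tau$. With either noise sequence, each observation is Gaussian given the past, owing to the randomness of $W$. Rounding changes only its conditional mean. By the chain rule, the KL divergence between the two stopped transcripts is
$$\tfrac12\mathbb E\big[v^\top\Sigma^{-1}v\big]\le\frac{T\tau^2}{2\lambda},$$
where $v$ is restricted to the queries made. For small $\tau$, Pinsker's inequality shows that rounding changes the transcript law by at most $0.01$ in total variation, under either prior.

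With unrounded noise, and conditionally on $W$, the two hypotheses have KL divergence at most $2c_0^2$. With rounded noise, their total variation distance is therefore at most $c_0+0.02<\frac12$.

Let $\varepsilon$ be the error. The event that the algorithm is not stopped and $\hat I<0$ has probability at least $0.89-2\sqrt T\varepsilon/c_0$ under the minus prior, and at most $0.01+2\sqrt T\varepsilon/c_0$ under the plus prior. Hence $\varepsilon\gtrsim T^{-1/2}$. ∎

## D Proof of Theorem 5 (Upper Bound Without Repetition)

In this appendix, set
$$n=n_\gamma,\qquad A=n^{-\gamma}=(n/T)^{1/\alpha},\qquad \eta=n^{-2\beta}/A^2,$$
so that $R_\gamma=A/\sqrt n$. By (2), exactly one of the following holds:
$$\begin{aligned}&\text{Case I: }&&\gamma=\beta-\tfrac14,\quad\eta=n^{-1/2};\\ &\text{Case II: }&&\gamma>\beta-\tfrac14,\quad\eta=A^{\bar\alpha-\alpha},\quad\bar\alpha-\alpha<\tfrac2{4\beta-1}<2.\end{aligned}\tag{7}$$
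Of the first batch, we use only that it is independent of the noise and has fill distance $O(T^{-1/d})$. This holds for the grid and for maximum-variance sampling [21].

### D.1 The Envelope

Choose an integer $L$ such that, when a cube $Q$ is divided into $L^d$ congruent subcubes, every $\pi\in\Pi$ oscillates by at most $\frac12\|\pi\|_{L^\infty(Q)}$ on each subcube. This is possible because $\Pi$ is finite-dimensional and invariant under translation and scaling.

We use dyadic cubes of side $2^{-j}$, for $j_0\le j\le j_1$. Here $j_0$ is the largest integer with $2^{j_0d}\le A^{-1/\beta}$, and $j_1$ is the largest with $2^{j_1d}\le c_2T$. The constant $c_2$ is small enough that each subcube of a level-$j$ cube contains $\Omega(T2^{-jd})$ first-batch points. Since $A^{-1/\beta}\le n=o(T)$, we have $j_0\le j_1$.

On such a cube $Q$, let $\hat\pi\in\Pi$ minimize
$$\mathcal L(\pi)=\max_{Q'}\Big|\min_{x_t\in Q'}\big(y_t-\pi(x_t)\big)\Big|,$$
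where $Q'$ ranges over the subcubes. Put $Z_Q=\max_{Q'}\min_{x_t\in Q'}\epsilon_t$. A best approximant $\pi_0$ to $f$ satisfies $\mathcal L(\pi_0)\le e_Q+Z_Q$.

For any $\pi\ne\pi_0$, there is a subcube on which $\pi-\pi_0$ has constant sign and magnitude at least $\frac12\|\pi-\pi_0\|_{L^\infty(Q)}$. The minimum on that subcube changes by at least this amount, so
$$\tfrac12\|\pi-\pi_0\|_{L^\infty(Q)}\le\mathcal L(\pi)+\mathcal L(\pi_0).$$
Thus the continuous function $\mathcal L$ has a minimizer, and $\|\hat\pi-\pi_0\|_{L^\infty(Q)}\le4(e_Q+Z_Q)$. We break ties lexicographically.

Let $\hat f_j$ be the resulting piecewise polynomial, clipped to $[-B,B]$. For $x$ in a level-$j$ cube $Q$, write $e_j(x)=e_Q$ and $Z_j(x)=\min\{B,Z_Q\}$. Then $e_j(x)$ is non-increasing in $j$, and
$$|\hat f_j-f|\le5(e_j+Z_j).\tag{8}$$
Define
$$\lambda_j=\frac{2^{jd}}n,\qquad t_j=A\max\{1,\lambda_j\}^{(\beta+1/2)/\alpha},\qquad U=15A+\max_{j_0\le j\le j_1}\big(\hat f_j-5t_j\big).\tag{9}$$
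Note that $t_{j_0}=A$.

**Lemma 3** *(Envelope Bounds).* Let $\theta=f-U$, with positive and negative parts $\theta_+$ and $\theta_-$. Uniformly over $f\in\mathcal H$:

(i) $\mathbb E\int\theta_-^2\lesssim A^2$.

(ii) $\mathbb E\int\theta_+^q\lesssim\eta A^q$ for each fixed $0<q\le\alpha+2$.

(iii) $|\theta|\lesssim1$, and $\sup_x\mathbb P(|\theta(x)|>\frac14)=O(A^q)$ for every fixed $q$.

*Proof.* Since $\mathbb P(\epsilon\le z)\gtrsim z^\alpha$ on $[0,B]$, a union bound gives, for all $z>0$,
$$\mathbb P(Z_j(x)>z)\le L^d\exp(-cz^\alpha T2^{-jd})=L^d\exp\big(-c\mu_j(z/t_j)^\alpha\big),$$
where $\mu_j=\max\{\lambda_j^{-1},\lambda_j^{\beta-1/2}\}\ge1$.

Let $W_j=(Z_j-t_j)_+$ and $W=\sum_jW_j$. Integrating the tail gives
$$\mathbb EW_j(x)^q\lesssim t_j^qe^{-c\mu_j}.\tag{10}$$
The $\mu_j$ grow geometrically in both directions away from $\lambda_j=1$. Minkowski's inequality therefore gives $\mathbb EW(x)^q\lesssim A^q$ for each fixed $q\ge1$.

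By (8) and (9), for every $j$,
$$-\theta\le15A+5e_{j_0}+5W,\qquad \theta\le5(e_j-t_j)+5W_j+15(t_j-A).\tag{11}$$
Lemma 1(b) gives $\int e_{j_0}^2\lesssim A^2$, which proves (i). It also gives $\sup e_{j_0}\to0$. Taking $j=j_0$ in (11) shows that $|\theta|\le o(1)+5W$, and Markov's inequality gives the probability bound in (iii). Clipping gives $|\theta|\lesssim1$.

For (ii), let $j(x)$ be the smallest level with $e_j(x)\le t_j$. It does not depend on the noise. It exists because $t_{j_1}\ge A\lambda_{j_1}^{1/\alpha}\gtrsim1$, while $\sup e_{j_1}\to0$. We claim that
$$|\{x:j(x)=j\}|\lesssim2^{-2\beta jd}/t_j^2=\eta\,\lambda_j^{-2\beta}(A/t_j)^2.$$
For $j=j_0$, the right side is at least one. For $j>j_0$, we have $e_{j-1}>t_{j-1}\gtrsim t_j$ on this set, so the claim follows from Lemma 1(b) and Chebyshev's inequality.

At $j=j(x)$, (11) gives $\theta_+\le5W_j+15t_j\mathbf 1\{\lambda_j>1\}$. Combining this with (10),
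$$\mathbb E\int\theta_+^q\lesssim\eta A^q\Big(\sum_{\lambda_j\le1}\lambda_j^{-2\beta}e^{-c/\lambda_j}+\sum_{\lambda_j>1}\lambda_j^{-2\beta}(t_j/A)^{q-2}\Big).$$
The first sum is bounded. Since $q-2\le\alpha$, each term of the second is at most $\lambda_j^{1/2-\beta}$, so that sum is also bounded. ∎

### D.2 The Score

Choose a smooth function $\varsigma:\mathbb R\to[0,1]$ that vanishes on $(-\infty,0]$ and satisfies $\varsigma(t)+\varsigma(1-t)=1$. Define the smoothed ramp $F(t)=\int_0^t\varsigma(z/A)\,dz$. Then
$$0\le F(t)\le t_+,\qquad F(t)-F(A-t)=t-A/2.$$
For $k\ge2$, the derivative $F^{(k)}$ is supported in $[0,A]$ and is $O(A^{1-k})$.

**Lemma 4** *(Unbiased Estimation of a Ramp).* Let $\xi\ge0$ have density $g_\xi(z)=z^{a-1}v(z)$ on $(0,\frac12]$, where $a>0$ and $v$ is smooth and positive on $[0,\frac12]$. There is a function $\varphi$, vanishing outside $[0,\frac12]$, such that $\|\varphi\|_\infty\lesssim1+A^{1-a}$ and
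$$\begin{aligned}\mathbb E\varphi(t-\xi)&=F(t)&&(t\le\tfrac12),\\ \mathbb E\varphi(t-\xi)^2&\lesssim A^{2-a}\big((t_+/A)^a+(t_+/A)^2\big)&&(t\in\mathbb R).\end{aligned}$$

*Proof.* We use the classical reduction of an Abel equation to a Volterra equation of the second kind. All convolutions are over $[0,z]$, with $z\le\frac12$.

Let $k=\max\{2,\lfloor a\rfloor+1\}$ and $b(z)=z^{k-a-1}$. The function
$$V(z)=(g_\xi*b)(z)=z^{k-1}\int_0^1t^{a-1}(1-t)^{k-a-1}v(tz)\,dt$$
is smooth. Its derivatives of order less than $k-1$ vanish at zero, and $v_0=V^{(k-1)}(0)>0$. The Neumann series solves $v_0\zeta+V^{(k)}*\zeta=F^{(k)}$ in the form
$$\zeta=F^{(k)}/v_0+\mathcal R*F^{(k)},$$
where $\mathcal R$ is bounded and does not depend on $A$.

Now $(V*\zeta)^{(k)}=F^{(k)}$, and the lower derivatives of both $V*\zeta$ and $F$ vanish at zero. Thus $V*\zeta=F$. Taking $\varphi=b*\zeta$ on $[0,\frac12]$ gives the identity for the mean.

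If $a\ge1$, then $b$ is integrable and non-increasing, and $k\le a+1$. Hence
$$|\varphi|\lesssim A^{1-k}\int_0^Ab+\|F^{(k)}\|_1\lesssim A^{1-a}+A^{2-k}\lesssim A^{1-a}.$$
If $a<1$, then $k=2$ and $\|\zeta\|_1\lesssim1$, so $|\varphi(y)|\lesssim y^{1-a}$.

Finally, $\mathbb P(\xi\le t)\lesssim t_+^a$. The second moment is therefore $O(A^{2-2a}t_+^a)$ if $a\ge1$, and $O(t_+^{2-a})$ if $a<1$. Both satisfy the stated bound. ∎

Let $\varphi$ be given by Lemma 4 for $\xi=\epsilon$ and $a=\alpha$. In Case II, let $\bar\varphi$ be given by the lemma for $\xi=1-\epsilon$ and $a=\bar\alpha$. In Case I, set $\bar\varphi=0$. Define
$$\psi(y)=A/2-\varphi(A-y)+\bar\varphi(y-1).\tag{12}$$
For $|\theta|\le\frac14$ and $A\le\frac14$, we then have
$$\mathbb E\psi(\theta+\epsilon)=\begin{cases}\theta-F(\theta)&\text{in Case I},\\ \theta&\text{in Case II}.\end{cases}\tag{13}$$

### D.3 Completion of the Proof

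Condition on the first batch. For either version of the second batch, the bias is
$$\int p(x)\big(\mathbb E_\epsilon\psi(\theta(x)+\epsilon)-\theta(x)\big)\,dx,$$
and the variance is at most $\frac CT\int\mathbb E_\epsilon\psi(\theta(x)+\epsilon)^2\,dx$.

Consider the expected absolute bias. The points with $|\theta(x)|>\frac14$ contribute $o(R_\gamma)$ by Lemma 3(iii), because $\|\psi\|_\infty$ and $1/R_\gamma$ are bounded by fixed powers of $1/A$. By (13), the remaining points contribute zero in Case II. In Case I, they contribute at most
$$p_{\max}\,\mathbb E\int\theta_+\lesssim\eta A=R_\gamma.$$

For the variance, Lemma 4 gives
$$\mathbb E_\epsilon\psi(\theta+\epsilon)^2\lesssim A^{2-\alpha}\Big(1+\frac{\theta_-^2}{A^2}\Big)+A^{2-\bar\alpha}\Big(\frac{\theta_+^{\bar\alpha}}{A^{\bar\alpha}}+\frac{\theta_+^2}{A^2}\Big),$$
where the second term is present only in Case II. Integrate over $x$ and average over the first batch. By Lemma 3(i), the first term becomes $O(A^{2-\alpha})$. By Lemma 3(ii) and (7), the second becomes $O(\eta A^{2-\bar\alpha})=O(A^{2-\alpha})$.

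The expected conditional standard deviation is thus $O(\sqrt{A^{2-\alpha}/T})=O(A/\sqrt n)$. This proves the error bound.

A cube of volume $v\ge1/T$ meets $O(Tv)$ of the $K$ cells of Algorithm 2, and each cell has two queries. Hence the algorithm is $T$-spread. ∎

## E Proofs of Theorem 4 and the Corollaries

### E.1 Proof of Theorem 4

If $n<2(J+1)$, the claim follows from $|I|\le B$. Otherwise $M=\Theta(n)$, and the number of queries is at most $(J+1)M\cdot2T/n\le T$. A cube of volume $v\ge1/n$ meets $O(nv)$ cells, each with $O(T/n)$ queries. Hence the algorithm is $n$-spread.

Write $\rho=\rho(\lceil T/n\rceil)$. By equivariance, the errors $z(x)-f(x)$ are independent of each other and of the chosen points. They are centered and have variance at most $\rho^2$. Interpolation reproduces $\Pi$ and has bounded norm, so
$$\mathbb E\|f-L_Q\|_{L^\infty(Q)}^2\lesssim e_Q^2+\rho^2.$$

Given $L_Q$, the summand for $Q$ has mean $\int_Qfp$. Its variance is therefore $O(M^{-2}(e_Q^2+\rho^2))$. The summands are independent, and Lemma 1(b) gives
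$$\mathbb E(\hat I-I)^2\lesssim M^{-2\beta-1}+\rho^2/M.\qquad∎$$

### E.2 Proof of Corollary 1

Prékopa's theorem [17] states that marginals of log-concave functions are log-concave. Hence
$$1-H^2(t)=\int\sqrt{g(y)g(y-t)}\,dy$$
is log-concave in $t$. It is also even and continuous, and equals one at zero. Thus $\omega=H^2$ on $[0,\infty)$, the number $n_P\le T$ is well defined, and Theorem 1 gives the lower bound.

The upper bound is trivial if $n_P=1$. Otherwise, put $\delta=n_P^{-\beta}$ and $r=\lceil T/n_P\rceil$. Continuity gives $H^2(\delta)=n_P/T\ge1/r$. By log-concavity,
$$(1-H^2(t))^r\le(1-H^2(\delta))^{rt/\delta}\le e^{-t/\delta}\qquad(t\ge\delta).$$

Use the upper semicontinuous version of $g$, and let $\hat\theta$ be the midpoint of the compact interval of maximum likelihood estimates of a location $\theta$. This estimator is equivariant.

If $\hat\theta\ge\theta+t$, then log-concavity implies that the likelihood at $\theta+t$ is at least that at $\theta$. Markov's inequality for the square root of the likelihood ratio bounds the probability of this event by $(1-H^2(t))^r$. The other tail is bounded in the same way. Hence $\rho(r)\lesssim\delta$, with an absolute constant, and Theorem 4 with $n=n_P$ completes the proof. ∎

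### E.3 Proof of Corollary 2

The lower bound is Theorem 2. For $N\ge n_\gamma$, the upper bound is Theorem 5.

For $N<n_\gamma$, use the sample minimum as the location estimator. Since $\mathbb P(\epsilon\le z)\ge cz^\alpha$ on $[0,1]$,
$$\rho(r)^2\le\int_0^12ze^{-crz^\alpha}\,dz+e^{-c(r-1)}\,\mathbb E\epsilon^2\lesssim r^{-2/\alpha}.$$
Algorithm 1 with $n=\max\{N,n_\beta\}$ is $N$-spread. Its error is $O(n^{-\beta-1/2}+\Psi(n))$, which is $O(\Psi(n))$ because $n\ge n_\beta$.

Finally, $T/\log T\ge n_\gamma$ for large $T$. The exponent $\frac{b+1/2}{1+\alpha b}$ is strictly increasing in $b$, and $\gamma=\beta$ exactly when $\bar\alpha=\alpha$. This proves the last assertion. ∎

### E.4 Proof of Corollary 3

The differences $z_i-z_j$ with $i\ne j$ are nonzero and distinct. Given two observations at one point, output $y_1-z_i$ if $y_1-y_2=z_i-z_j$ for such a pair, and output $y_1$ otherwise.

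This estimator is equivariant, and it is exact unless the two noise values coincide. Every atom of the noise has probability at most $\tau$, so $\rho(2)^2\le\tau\,\mathbb E\epsilon^2\lesssim T^{-2\beta}$. Theorem 4 with $n=T/2$ gives the upper bound, and Theorem 1 with $n=T$ gives the lower bound. ∎
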